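# Flat Thresholds in Optimal Bubble Riding: Non-Existence, Population Bounds and Arbitrary Crash Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the bubble riding game of Tangpi and Wang, a bubble bursts when the running minimum of the traders' average inventory meets a threshold. They proved that the mean field game (MFG) has an equilibrium if the threshold is strictly increasing, and expected that this hypothesis could be dropped. We show that it cannot. If a continuous nondecreasing threshold below the mean initial inventory has a flat piece, then some admissible choice of the other data leaves the MFG without an equilibrium.

We then study the $N$-player game without exogenous burst. In our example, for a threshold of slope $\delta$ and large $N$, the burst time of every approximate Nash equilibrium is at mean distance of order at least $\min\{1,1/(N\delta)\}$ from every deterministic time. Sharper results hold in a basic model with no inventory penalties, no permanent impact, and a trend that depends only on time. There the bound is attained: the mean field burst time of the example can be realized exactly when $N\delta\to\infty$, whereas the mean field strategies need $N\delta^2\to\infty$. For a constant threshold and a non-binding speed limit, the basic model has a further property. Every law supported after an explicit earliest date is, for a suitable entry law and loss amplitude, the limiting burst law of *all* sequences of approximate equilibria with vanishing error.

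## 1. Introduction

A trader who knowingly holds an overpriced asset is betting on the date of the crash. Since the work of Abreu and Brunnermeier [1], this date has commonly been modeled as the moment when cumulative selling passes a threshold. Tangpi and Wang [14] built this mechanism into an optimal liquidation game whose players arrive at different times. In their mean field limit, the endogenous burst time is deterministic and known to every trader. This paper examines the limits of that description.

The existence theorem of [14] requires a strictly increasing threshold, and so does its extension to price-dependent entry and common noise in [15]. In [14, Section 6.1], the authors show that the burst time can be discontinuous in the population law when the threshold is constant. They nevertheless consider strict monotonicity likely to be unnecessary for existence, because their simulations do not distinguish a constant threshold from one with a tiny slope. In [14, Section 6.3], following Carmona and Lacker [5], they outline why mean field strategies form approximate Nash equilibria, without giving a rate.

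Our first result is that strict monotonicity is necessary (Theorem 2.1). For a constant threshold, the counterexample allows arbitrary cost parameters, price impact and exogenous burst intensity. The mechanism is as follows. Traders who expect an early and mild crash keep buying, so that crash never comes. Traders who expect a late and severe crash sell, and trigger it too soon. At intermediate dates, a wave of entrants has just lifted the average inventory, so no crash can occur.

A small slope $\delta$ restores existence, because the rising threshold eventually meets a minimum attained earlier. The depth of that minimum then encodes the crash date, and a finite crowd has only limited control over this depth. Without exogenous burst, we prove that no approximate equilibrium of the example fixes the date more precisely than order $\min\{1,1/(N\delta)\}$. For general strictly increasing thresholds, there is no rate of convergence at all (Theorem 2.2).

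Two further results concern the basic model of Assumption (B) below. In that model the bound is attained by traders who watch the average inventory. The mean field strategies do not watch it, and their Nash error has exact order $\min\{1,1/(\delta\sqrt N)\}$ (Theorem 2.3). Finally, for a constant threshold and a non-binding speed limit, any law supported after an explicit date can be forced on the limiting burst time (Theorem 2.4). Thus no smaller family of such laws could serve as a general replacement for deterministic burst times.

Random limits without common noise appear in Lacker [10], Delarue and Foguen Tchuendom [6], and Nutz, San Martin and Tan [13]. In those examples the MFG has several equilibria. In Theorem 2.4 it has none, and yet all approximate equilibria share one limit law. Campi and Fischer [3] show that mean field strategies can fail to be approximately Nash under degenerate noise. Graber [8] finds anomalous finite-player equilibria for a discontinuous coupling.

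We borrow two ideas. That most players have little influence under independent noise goes back to Fudenberg, Levine and Pesendorfer [7] and Al-Najjar and Smorodinsky [2], and underlies [10]. The product-rule argument of Section 5 adapts the monotonicity method for forward-backward equations. Carmona, Delarue, Espinosa and Touzi [4] used that method for a threshold at the terminal time.

Section 2 recalls the model and states the results. Section 3 constructs the counterexample, Section 4 proves the population bounds, and Section 5 treats arbitrary burst laws. Two auxiliary proofs are given in the Appendix.

## 2. The Bubble Riding Model and Main Results

We use the weak formulation of [14, Sections 2.2 and 6.3]. The data are:

- constants $T,\kappa,\sigma>0$ and $\phi,c\ge0$, and a control set $A=[-L,L]$;
- an initial inventory law $\lambda_0$ on $\mathbb R_+$, with all moments and mean $m>0$;
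- an entry distribution function $F$, continuous on $[0,T]$, with $F_0>0$ and $F_T=1$;
- a continuous price impact function $\rho:\mathbb R\to\mathbb R$ with $\rho(0)=0$;
- a bounded Borel bubble trend $b:[0,T]\times[0,1]\to\mathbb R_+$;
- a continuous nondecreasing loss amplitude $\beta:[0,T]\to[0,1]$;
- a *threshold*, meaning a continuous nondecreasing function $\zeta:[0,T]\to(0,m)$;
- an independent exogenous burst time $\tau$ with bounded deterministic intensity $k$.

All statements about the $N$-player game are for $k\equiv0$, that is, without exogenous burst.

### 2.1. The N-Player Game

Under $\mathbb P$, let the entry times $\mathcal T^i\sim F$, the initial inventories $\iota^i\sim\lambda_0$ and the Brownian motions $W^i$ be independent. Let $(\mathcal F_t)$ be the completed Brownian filtration, with all $(\mathcal T^i,\iota^i)$ known at time $0$. Set
$$X^i_t=\mathbf 1_{\{\mathcal T^i\le t\}}\big(\iota^i+\sigma(W^i_t-W^i_{\mathcal T^i})\big).$$
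A control for player $i$ is a progressive $A$-valued process $\alpha^i$ that vanishes before $\mathcal T^i$. A profile $\boldsymbol\alpha$ defines, by Girsanov's theorem, a measure $\mathbb P^{\boldsymbol\alpha}$ under which the processes $B^i=W^i-\sigma^{-1}\int_0^\cdot\alpha^i_tdt$ are independent Brownian motions. Thus
$$X^i_t=\iota^i\mathbf 1_{\{\mathcal T^i\le t\}}+\int_0^t\alpha^i_udu+V^i_t,\qquad V^i_t:=\sigma(B^i_t-B^i_{t\wedge\mathcal T^i}).\tag{2.1}$$

Let $F^N$ be the empirical distribution function of the entry times. With $0/0=0$, put
$$\bar\mu^N_t=\frac{\sum_iX^i_t}{NF^N_t},\qquad\varrho_t=\frac{\sum_i\rho(\alpha^i_t)}{NF^N_t},\qquad\gamma_t=\int_0^tb(u,F^N_u)du.$$
The bubble bursts at
$$\bar\tau^N=\inf\Big\{t>\min_i\mathcal T^i:\ \inf_{u\le t}\bar\mu^N_u\le\zeta_t\Big\}\wedge T.$$
Player $i$ minimizes $J^i(\boldsymbol\alpha)=\mathbb E^{\boldsymbol\alpha}[\mathcal C^i+\mathcal B^i(\bar\tau^N)]$, where
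$$\mathcal C^i=\int_0^T\big(\kappa(\alpha^i_t)^2+\phi(X^i_t)^2-X^i_t\varrho_t\big)dt+c(X^i_T)^2,\qquad\mathcal B^i(u)=X^i_u\beta_u\gamma_u-\int_0^uX^i_td\gamma_t.$$
Her *regret* is $\operatorname{Reg}_i(\boldsymbol\alpha)=J^i(\boldsymbol\alpha)-\inf_{\alpha'}J^i(\alpha',\boldsymbol\alpha^{-i})$. A profile is an *$\varepsilon$-Nash equilibrium* if every regret is at most $\varepsilon$. Controls may depend on the history of all inventories.

### 2.2. The Limiting MFG

The representative player is defined in the same way from a single triple $(\mathcal T,\iota,W)$, and also observes $\tau$ when it occurs. Now $\gamma_t=\int_0^tb(u,F_u)du$. Given a deterministic function $\varrho$ and a date $s\in[0,T]$, she minimizes $\mathbb E^\alpha[\mathcal C+\mathcal B(\tau\wedge s)]$. An optimal control $\alpha$ is an *MFG equilibrium with burst time $s$* if
$$\varrho_t=\frac{\mathbb E^\alpha[\rho(\alpha_t)]}{F_t}\ \text{ a.e.},\qquad s=\inf\Big\{t>0:\min_{u\le t}\bar\mu_u\le\zeta_t\Big\}\wedge T,\qquad\text{where }\bar\mu_t=\frac{\mathbb E^\alpha[X_t]}{F_t}.$$
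The main theorem of [14] states that an equilibrium exists whenever $\zeta$ is strictly increasing. The model there has $\phi,c>0$, but the proof does not use positivity.

### 2.3. Main Results

A *shape* is a bubble trend $b^0$ with $0<\underline b\le b^0\le\bar b$ for some constants $\underline b,\bar b$.

**Theorem 2.1.** *Fix $T,\kappa,\sigma,\phi,c,\lambda_0,\rho,k$ and a shape $b^0$. Let the threshold $\zeta$ be constant on a nondegenerate interval with left endpoint $t_0$, and assume $\mathbb P(\tau\le t_0)=0$. Then there exist $L,F,\beta$ and $G_0$ such that, for every $G\ge G_0$, the MFG with trend $b=Gb^0$ has no equilibrium.*

The condition on $\tau$ is automatic if $t_0=0$ or $k\equiv0$. Together with [14], the theorem shows that **a threshold admits an equilibrium for all choices of the other data if and only if it is strictly increasing.**

**Theorem 2.2.** *Let $k\equiv0$. Fix $T,\kappa,\sigma,\phi,c,\lambda_0,\rho$, a shape $b^0$ and a level $\bar\zeta\in(0,m)$. For the data $L,F,\beta$ and $b=Gb^0$ of Section 3.2, with $G\ge G_0$, there exist $c_0,r_0,N_0>0$ with the following property. For every threshold $\zeta\le\bar\zeta$, every $N\ge N_0$, every $1$-Nash equilibrium $\boldsymbol\alpha$, every $s\in[0,T]$ and every $r\in(0,r_0]$,*
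$$\zeta_{(s+r)\wedge T}-\zeta_{(s-r)\vee0}\le\frac1N\quad\Longrightarrow\quad\mathbb E^{\boldsymbol\alpha}|\bar\tau^N-s|\ge c_0r.\tag{2.2}$$
*In particular:*

*(i) If $\zeta_t=\zeta_0+\delta t$, then $\mathbb E^{\boldsymbol\alpha}|\bar\tau^N-s|\ge c_0\min\{r_0,1/(2N\delta)\}$.*

*(ii) For every positive sequence $r_N\to0$, there are a strictly increasing threshold and an MFG equilibrium with burst time $s$ such that $\mathbb E^{\boldsymbol\alpha}|\bar\tau^N-s|\ge r_N$ for all large $N$ and all $1$-Nash equilibria.*

The remaining results use the following restriction.

**Assumption (B).** We have $\phi=c=0$, $\rho\equiv0$ and $k\equiv0$, and $b$ depends only on time.

Under (B), an MFG equilibrium has the form $a_t\mathbf 1_{\{\mathcal T\le t\}}$ with $a$ deterministic; see (3.3). The *mean field profile* of [14, Section 6.3] is then $\alpha^i_t=a_t\mathbf 1_{\{\mathcal T^i\le t\}}$.

**Theorem 2.3.** *Take the data of Theorem 2.2 and assume (B). There exist $C,N_0$ such that the following holds for every $N\ge N_0$, every threshold $\zeta_t=\zeta_0+\delta t\le\bar\zeta$ with $\delta>0$, and every MFG equilibrium, with burst time $s$.*

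*(i) For every player $i$, the mean field profile satisfies*
$$\frac1C\min\Big\{1,\frac1{\delta\sqrt N}\Big\}\le\operatorname{Reg}_i\le C\min\Big\{1,\frac1{\delta\sqrt N}\Big\}.$$

*(ii) Some profile satisfies $\mathbb E^{\boldsymbol\alpha}|\bar\tau^N-s|\le C/(N\delta)$ and $\max_i\operatorname{Reg}_i\le CN^{-1/4}+C/(N\delta)$.*

Suppose the slope $\delta_N$ varies with $N$. Then the mean field profiles have vanishing regret if and only if $N\delta_N^2\to\infty$. Some profiles with vanishing regret reproduce the mean field burst time if and only if $N\delta_N\to\infty$.

For a probability measure $\pi$ on $[0,T]$, let $\bar s(t)$ be the mean of $\pi$ conditioned on $(t,T]$. Set $\bar s(t)=t$ if $\pi((t,T])=0$.

**Theorem 2.4.** *Assume (B). Let $\zeta$ be constant, let $L\ge\gamma_T/(2\kappa)$, and suppose that*
$$\int_0^{t_*}\gamma_tdt=2\kappa(m-\zeta)$$
*for some $t_*<T$. For every probability measure $\pi$ with compact support in $(t_*,T]$, there exist $F$, $\beta$ and $C$ such that:*

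*(i) For every $N$, there is a $CN^{-1/2}$-Nash equilibrium.*

*(ii) Along every sequence of $\varepsilon_N$-Nash equilibria with $\varepsilon_N\to0$, the law of $\bar\tau^N$ converges weakly to $\pi$. Moreover,*
$$\mathbb E^{\boldsymbol\alpha}\int_0^{\bar\tau^N}\big|\mathbb E^{\boldsymbol\alpha}[\bar\tau^N\mid\mathcal F_t]-\bar s(t)\big|^2dt\le C\big(\varepsilon_N+N^{-1/2}\big)^{1/2}.\tag{2.3}$$

*(iii) If $\pi$ is not a Dirac mass, the MFG has no equilibrium.*

*Conversely, for any $F$ and $\beta$, every limit law along such a sequence is carried by $[t_*,T]$.*

By (2.3), observing every inventory gives asymptotically the same expected crash date as knowing only that the bubble is still alive.

The examples combine varying entry with an increasing loss amplitude. The simulations in [14] have neither, since they use $F\equiv1$ and $\beta\equiv1$. In the basic model, both features are needed.

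**Proposition 2.5.** *Assume (B) and let $\zeta$ be constant. If $F\equiv1$, or if $(1-\beta)\gamma$ is nondecreasing, then an MFG equilibrium exists.*

## 3. Non-Existence for Flat Thresholds: Proof of Theorem 2.1

### 3.1. Preliminaries

Let $R(u)=(1-\beta_u)\gamma_u$ be the part of the bubble that survives a burst at time $u$. Integration by parts in (2.1) gives, in both games,
$$\mathcal B(u)=\int_0^u\alpha_t(\gamma_t-R(u))dt+\iota(\gamma_{\mathcal T}-R(u))\mathbf 1_{\{\mathcal T\le u\}}+\int_0^u\gamma_tdV_t-R(u)V_u.\tag{3.1}$$
In the MFG,
$$\bar\mu_t=m+\frac1{F_t}\int_0^t\mathbb E^\alpha[\alpha_u]du,\qquad|\mathbb E^\alpha[\alpha_u]|\le LF_u.\tag{3.2}$$
Since $|\varrho|\le\max_A|\rho|$, we have $|\mathbb E[\mathcal C]|\le C_0$ for all controls in both games. The constant $C_0$ does not depend on $b$, $\zeta$ or $N$.

Let $\Pi_A$ be the projection onto $A$. Under (B), pointwise minimization using (3.1) shows that the unique best response to the date $s$ has, after entry, the rate $a^s$ below. The resulting average inventory is $z^s$:
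$$a^s_t=\Pi_A\Big(\frac{R(s)-\gamma_t}{2\kappa}\Big)\mathbf 1_{\{t<s\}},\qquad z^s_t=m+\frac1{F_t}\int_0^tF_ua^s_udu.\tag{3.3}$$

### 3.2. The Example

Fix $\bar\zeta\in(0,m)$ and put $d=(m-\bar\zeta)/2$. Choose $t_1,\ell>0$ such that the times $t_j=t_1+(j-1)\ell$, $1\le j\le5$, satisfy
$$t_5<T,\qquad\ell\le\frac{d\,t_1}{32m},\qquad q:=\mathbb P(\tau\le t_5)\le\frac{\underline b}{20\bar b}.\tag{3.4}$$
Note that $t_5<2t_1$. Define the data as follows.

- Take $L=4m/t_1$ and $b=Gb^0$.
- A fraction $F_0=d/(8m)$ of the traders enters at time $0$. The others enter uniformly on $[t_1,t_2]$.
- Let $\beta$ be $0$ on $[0,t_3]$, affine on $[t_3,t_4]$, and $1$ on $[t_4,T]$.

These choices give
$$L\int_0^{t_5}F_udu\le L(F_0t_1+4\ell)\le d,\qquad(m-\bar\zeta)F'\ge2L\ \text{ on }(t_1,t_2).\tag{3.5}$$

**Lemma 3.1.** *There is $G_0$ such that, for $G\ge G_0$ and every threshold $\zeta\le\bar\zeta$, the burst time $s$ of any MFG equilibrium satisfies*
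$$t_3<s<t_4,\qquad\min_{[0,t_2]}\bar\mu=\zeta_s>\zeta_{t_2}.$$

*Proof. Step 1: A Large Bubble Forces Extreme Trading.* Girsanov's theorem also applies in the filtration initially enlarged by $\tau$. Hence the law of $(\mathcal T,\iota,B,\tau)$ does not depend on the control, and neither does the conditional law of $\tau$ given the information at time $t$. By (3.1), up to a term independent of the control,
$$\mathbb E^\alpha[\mathcal B(\tau\wedge s)]=\mathbb E^\alpha\int_0^s\alpha_t\psi_t\mathbf 1_{\{t<\tau\}}dt,\qquad\psi_t:=\gamma_t-\mathbb E[R(\tau\wedge s)\mid\tau>t].$$
Compare the equilibrium with the control $-L\operatorname{sgn}(\psi_t)\mathbf 1_{\{\mathcal T\le t<\tau\wedge s\}}$. This yields
$$\mathbb E^\alpha\int_0^s\mathbf 1_{\{\mathcal T\le t<\tau\}}|\psi_t|(L+\alpha_t\operatorname{sgn}\psi_t)dt\le2C_0+3.\tag{3.6}$$
The extra $3$ is included for use in Section 4. Below, $G\ge1$, and $C_1$ denotes a constant independent of $G$, $s$ and $\zeta$.

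If $s\le t_3$, then $R=\gamma$ on $[0,s]$, so $\psi_t\le-(1-q)G\underline b(s-t)$. Split the integral at $(s-G^{-1/2})^+$ and use (3.6) on the first part. We obtain
$$\mathbb E^\alpha\int_0^s\mathbf 1_{\{\mathcal T\le t<\tau\}}(L-\alpha_t)dt\le C_1G^{-1/2}.\tag{3.7}$$

If $s\ge t_4$, then $R(\tau\wedge s)\le\gamma_{t_4}\mathbf 1_{\{\tau\le t_4\}}$. For $t\in[t_1/5,t_1]$, it follows that
$$\psi_t\ge G\underline b\,t_1/5-2qG\bar b\,t_1\ge G\underline b\,t_1/10.$$
Therefore
$$\mathbb E^\alpha\int_{t_1/5}^{t_1}\mathbf 1_{\{\mathcal T\le t<\tau\}}(L+\alpha_t)dt\le C_1G^{-1/2}.\tag{3.8}$$
Choose $G_0\ge1$ with $C_1G_0^{-1/2}\le dF_0/4$.

*Step 2: Excluding Early and Late Bursts.* Suppose $s\le t_3$. Use (3.7) before $\tau$ and $\alpha\ge-L$ after $\tau$. For $t\le s$, this gives
$$\int_0^t\mathbb E^\alpha[\alpha_u]du\ge(1-2q)L\int_0^tF_udu-\frac{dF_0}4.$$
Thus $\bar\mu\ge m-d/4>\bar\zeta$ on $[0,s]$, and the bubble does not burst at $s$.

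Suppose $s\ge t_4$. By (3.8) and $q\le1/20$,
$$\bar\mu_{t_1}\le m+Lt_1\Big(\frac15-\frac45(1-2q)\Big)+\frac d4\le-m+\frac d4<0.$$
The bubble then bursts by $t_1$, which is again a contradiction.

*Step 3: The Intermediate Dates.* By (3.2) and (3.5), every control gives $\bar\mu\ge\bar\zeta+d$ on $[t_2,t_5]$. By continuity, $\min_{[0,s]}\bar\mu=\zeta_s$, so this minimum is attained in $[0,t_2]$. It exceeds $\zeta_{t_2}$ because $s>t_2$. ∎

### 3.3. Proofs of Theorem 2.1 and Proposition 2.5

*Proof of Theorem 2.1.* Take $\bar\zeta=\zeta_T$. Choose $t_1>t_0$ close to $t_0$, and then $\ell$ small, so that (3.4) holds and $\zeta$ is constant on $[t_1,t_5]$. The conclusion of Lemma 3.1 is then impossible. ∎

*Proof of Proposition 2.5.* The map $u\mapsto z^u_u$ is continuous and starts at $m$. Let $s=\inf\{u:z^u_u\le\zeta\}\wedge T$. Then $z^s_s\ge\zeta$, with equality if $s<T$. It suffices to show that $z^s_t>\zeta$ for $t<s$. If $F\equiv1$, this holds because $z^s$ is concave on $[0,s]$. If $R$ is nondecreasing, then $z^s_t\ge z^t_t>\zeta$. ∎

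## 4. Population Bounds: Proofs of Theorems 2.2 and 2.3

From now on, $\bar\tau=\bar\tau^N$. The symbols $\mathbb P$, $\mathbb E$ and $\|\cdot\|_p$ refer to the measure of the profile under discussion. A prime refers to a unilateral deviation. Since $A$ is bounded,
$$\|d\mathbb P'/d\mathbb P\|_p\le C_p\qquad\text{for all }p<\infty.\tag{4.1}$$
In this section, constants do not depend on $N$, the profile, the date $s$ or the threshold $\zeta\le\bar\zeta$.

### 4.1. Preliminary Estimates

Set
$$\bar\alpha_t=\frac1N\sum_i\alpha^i_t,\qquad\xi_t=\frac1N\sum_i\big((\iota^i-m)\mathbf 1_{\{\mathcal T^i\le t\}}+V^i_t\big),\qquad e_N=\sup_t|\xi_t|+\sup_t|F^N_t-F_t|.$$
By (2.1),
$$F^N_t(\bar\mu^N_t-m)=\int_0^t\bar\alpha_udu+\xi_t.\tag{4.2}$$
The next lemma holds for arbitrary data and is proved in the Appendix.

**Lemma 4.1.** *For every profile and every $p<\infty$, we have $\|e_N\|_p\le C_pN^{-1/2}$. On $\{e_N\le F_0/2\}$,*
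$$\sup_t\Big|\bar\mu^N_t-m-\frac1{F_t}\int_0^t\bar\alpha_udu\Big|\le Ce_N.$$

For the rest of the section, use the data of Section 3.2 with $k\equiv0$ and a fixed $G\ge G_0$. By (3.5) and (4.2),
$$\bar\mu^N_t\ge\bar\zeta+d-Ce_N\qquad\text{for }t\in[t_2,t_5].\tag{4.3}$$

**Lemma 4.2.** *Let $s\in[0,T]$ and $w=\|\bar\tau-s\|_2$. For every deviation of player $i$, including the trivial one,*
$$|\mathbb E'[\mathcal B^i(\bar\tau)-\mathcal B^i(s)]|\le Cw^{1/3}.$$
*If $s\ge t_3$, the bound improves to $Cw$.*

*Proof.* The functions $\gamma$ and $R$ are $\mathcal F_0$-measurable, and are bounded and Lipschitz with deterministic constants. Apply (3.1) under $\mathbb P'$, with noise $V'$. Optional stopping removes the stochastic integrals and the term $R(s)(V'_{\bar\tau}-V'_s)$. What remains is bounded by
$$C\big(1+\iota^i+\sup_t|V'_t|\big)\big(|\bar\tau-s|+\mathbf 1_H\big),\qquad H=\{s\wedge\bar\tau<\mathcal T^i\le s\vee\bar\tau\}.$$
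By (4.1) and Hölder's inequality, its $\mathbb P'$-expectation is at most $C(w+\mathbb P(H)^{1/2})$.

Away from $0$, the entry law has density at most $1/\ell$. Hence $\mathbb P(H)\le w^2/u^2+2u/\ell$ for every $u>0$, and optimizing in $u$ gives the first bound. If $s\ge t_3$, then $H\subset\{\bar\tau<t_2\}$, so $\mathbb P(H)\le w^2/\ell^2$. ∎

For $x\in(0,\bar\zeta]$, let $Y_t=NF^N_t(\bar\mu^N_t-x)$ be the total inventory in excess of the level $x$. Once the entry wave begins, $Y$ can fall only by an amount of order one.

**Lemma 4.3.** *For every profile, every $x\in(0,\bar\zeta]$ and every $K>0$,*
$$\mathbb P\Big(\inf_{[t_1,t_2]}Y\le Y_{t_1}-K\Big)\le\frac CK.$$

*Proof.* By (4.2) and (3.5), for $0\le u\le\ell$,
$$Y_{t_1+u}-Y_{t_1}\ge LNu+\Xi_u,\tag{4.4}$$
where $\Xi_u$ is the increment of $N\xi+N(m-x)(F^N-F)$ over $[t_1,t_1+u]$.

We claim that $\mathbb E\sup_{v\le u}\Xi_v^2\le CNu$. For the part involving $\xi$, this is Doob's inequality conditionally on the entry times. For the other part, condition on the number $n$ of entries in $(t_1,t_1+u]$. These entries are independent and uniform. By (A.1), their counting process differs from $nv/u$ by a process whose supremum has second moment at most $Cn$. Since $\operatorname{Var}(n)\le\mathbb En\le Nu/\ell$, the claim follows.

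If the left side of (4.4) is at most $-K$, then $|\Xi_u|\ge K+LNu$. Let $j\ge0$ be minimal with $LNu\le2^jK$. Then $|\Xi_u|\ge2^{j-1}K$. Chebyshev's inequality bounds the required probability by $\sum_{j\ge0}C2^jK/(2^{j-1}K)^2\le C/K$. ∎

### 4.2. Proof of Theorem 2.2

*Step 1: Locating the Date.* We claim that there is $r_1>0$ such that, for large $N$ and every $1$-Nash equilibrium, $\mathbb E|\bar\tau-s|\le r_1$ implies $s\in(t_3,t_4)$.

Otherwise, there is a sequence of thresholds, $1$-Nash equilibria and dates $s\notin(t_3,t_4)$ along which $N\to\infty$ and $\|\bar\tau-s\|_2\to0$. By Lemma 4.2, replacing $\bar\tau$ with $s$ eventually changes each player's cost by at most $1$, under every deviation. Hence (3.6) holds for each player, with $\psi_t=\gamma_t-R(s)$. So does (3.7) or (3.8), according to the value of $s$. Average that inequality over the players and apply Markov's inequality.

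If $s\le t_3$, then $\int_0^s(LF^N_t-\bar\alpha_t)dt\le dF_0/2$ with probability at least $1/2$. On that event, $\int_0^t\bar\alpha_udu\ge-dF_0$ for all $t\le s':=(s+dF_0/(2L))\wedge T$. Lemma 4.1 gives $\mathbb P(\bar\tau\ge s')\ge1/2-o(1)$.

If $s\ge t_4$, the same argument gives $\bar\mu^N_{t_1}\le m-\frac35Lt_1+d<0$ with probability at least $1/2-o(1)$. On that event, $\bar\tau\le t_1$.

Both cases contradict $\|\bar\tau-s\|_2\to0$.

*Step 2: Approaching the Threshold Before the Wave.* Take $r_0=\ell$, and let $r$ satisfy the hypothesis of (2.2). By choosing $c_0\le\min\{r_1/\ell,1/2\}$, we may assume that $\mathbb E|\bar\tau-s|\le\min\{r_1,r/2\}$. Then
$$[s-r,s+r]\subset[t_2,t_5],\qquad\mathbb P(\bar\tau\le s+r)\ge\tfrac12.$$
Define $Y$ with $x=\zeta_{s+r}$. By (4.3) and Lemma 4.1, for large $N$,
$$\mathbb P\Big(\inf_{[0,t_2]}Y\le0,\ F^N_0\ge F_0/2\Big)\ge\frac38.$$

On $[t_1-1/N,t_1]$, the drift moves $Y$ by at most $L$, and the martingale part has quadratic variation at most $\sigma^2$. Together with Lemma 4.3, this provides a constant $K$ such that
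$$\mathbb P\Big(\inf_{[t_1-1/N,\,t_2]}Y\le Y_{t_1-1/N}-K\Big)\le\frac18.$$
Let $\vartheta=\inf\{t:Y_t\le K\}\wedge T$. The event $\{\vartheta\le t_1-1/N,\ F^N_0\ge F_0/2\}$ belongs to $\mathcal F_\vartheta$ and has probability at least $1/4$.

*Step 3: The Overshoot.* On this event, nobody enters during $(\vartheta,\vartheta+1/N]$. Therefore
$$Y_{\vartheta+1/N}\le K+L+\sigma\sum_{i:\mathcal T^i=0}(B^i_{\vartheta+1/N}-B^i_\vartheta).$$
Given $\mathcal F_\vartheta$, the last term is a centered Gaussian with variance $\sigma^2F^N_0\ge\sigma^2F_0/2$. Hence $Y_{\vartheta+1/N}\le-1$ with conditional probability at least some constant $p>0$. In that case,
$$\bar\mu^N_{\vartheta+1/N}\le x-\frac1N\le\zeta_{s-r},$$
and so $\bar\tau\le s-r$. Thus $\mathbb E|\bar\tau-s|\ge pr/4$. This proves (2.2) and (i).

*Step 4: No Rate of Convergence.* Take a strictly increasing threshold $\zeta^0\le\bar\zeta$. By [14], it has an MFG equilibrium, whose burst time $s$ lies in $(t_3,t_4)$. The running minimum of $\bar\mu$ is nonincreasing and equals $\zeta^0_s$ at $s$. Hence the same control is an equilibrium for every strictly increasing threshold with $\zeta_s=\zeta^0_s$.

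For $u>0$, the number $n(u)=\max(\{1\}\cup\{N:r_N\ge c_0u\})$ is finite and nonincreasing in $u$. Put
$$\zeta_t=\zeta^0_s+\epsilon\operatorname{sgn}(t-s)\int_0^{|t-s|}\frac{du}{n(u)},$$
where $0<\epsilon\le1/(2T)$ is small enough that $0<\zeta\le\bar\zeta$. For all large $N$, the hypothesis of (2.2) holds with $r=r_N/c_0$. This proves (ii). ∎

### 4.3. Proof of Theorem 2.3

*Step 1: The Mean Field Trajectory.* Write $a=a^s$, $z=z^s$ and $x=\zeta_s$. By Lemma 3.1, $s\in(t_3,t_4)$ and $\min_{[0,t_2]}z=x$. By (3.5), $F(z-x)$ is strictly increasing on $[t_1,t_2]$. Since $a$ is nonincreasing on $[0,s)$, the function $z$ is concave on $[0,t_1]$. It follows that
$$z_{t_1}=x,\qquad z_t\ge x+\frac{2d}{t_1}(t_1-t)\ \text{ on }[0,t_1],\qquad a_t\le-\frac{2d}{t_1}\ \text{ on }[t_1,s).\tag{4.5}$$
When the burst time is frozen at $s$, the rate $a$ minimizes each player's cost. Lemma 4.2 and (3.1) therefore give, for every profile,
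$$\operatorname{Reg}_i\le C\|\bar\tau-s\|_2+C\,\mathbb E\int_{\mathcal T^i}^T|\alpha^i_t-a_t|dt.\tag{4.6}$$

*Step 2: The Mean Field Profile.* The function $t\mapsto\min_{[0,t]}z-\zeta_t$ vanishes at $s$ and decreases at rate at least $\delta$. By Lemma 4.1, $|\bar\tau-s|\le Ce_N/\delta$ on $\{e_N\le F_0/2\}$. The same bound holds off this event, since $\delta\le m/T$. Together with $|\bar\tau-s|\le T$ and (4.6), this gives the upper bound in (i).

For the lower bound, let player $i$ stop trading at $\bar\tau$. This leaves the measure unchanged on $\mathcal F_{\bar\tau}$. Put $r=\min\{\ell,1/(\delta\sqrt N)\}$. By (4.5), she saves
$$\kappa\,\mathbb E\int_{\bar\tau\vee\mathcal T^i}^Ta_t^2dt\ge\kappa\Big(\frac{2d}{t_1}\Big)^2r\,\mathbb P(\bar\tau\le s-r).$$
By (4.2), $F^N_0(\bar\mu^N_{t_1}-x)=\xi_{t_1}$. Since $\zeta_{s-r}\ge x-N^{-1/2}$, the event $\{\bar\tau\le s-r\}$ contains $\{\xi_{t_1}\le-N^{-1/2}\}$. The probability of the latter does not depend on $\zeta$, and has a positive limit by the central limit theorem. This proves (i).

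*Step 3: A Coordinated Profile.* Put $u=N^{-1/4}$ and $\vartheta=\inf\{t\ge u:\bar\mu^N_t\le x\}\wedge t_1$. Let every active player use the rate
$$\tilde a_t=\begin{cases}-L&\text{if }t<u,\\L&\text{if }\vartheta\le t<t_1,\\a_t&\text{otherwise.}\end{cases}$$
The event $\Omega_N=\{e_N\le N^{-1/3}\}$ satisfies $\mathbb P(\Omega_N^c)\le CN^{-2}$ by Lemma 4.1. We work on $\Omega_N$, with $N$ large. Uniformly in $t\le t_1$,
$$\bar\mu^N_t=z_t+\int_0^t(\tilde a_v-a_v)dv+o(u).$$

Since $R\ge0$ and $\gamma_0=0$, we have $a\ge-L/2$ on $[0,u]$. The initial selling thus lowers the average by an amount between $Lu/2$ and $2Lu$. The lower bound on $z$ in (4.5) gives $\bar\mu^N>x$ on $[0,u]$ and $\vartheta\ge t_1-Cu$. The bound $z_{t_1-u/4}\le x+Lu/4$ gives $\vartheta\le t_1-u/4$. Consequently,
$$\bar\mu^N_\vartheta=x,\qquad\bar\mu^N_{t_1}\ge x+\frac{Lu}4-o(u).$$
By (4.4), in which $|\Xi|\le CNe_N$, and by (4.3), the average stays above $x$ on $[t_1,t_5]$.

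Its minimum over $[0,s]$ is therefore $x-S$, where $S=x-\min_{[\vartheta,t_1]}\bar\mu^N\ge0$. Hence $0\le s-\bar\tau\le S/\delta$.

Let $n=NF^N_0$. On $[\vartheta,t_1]$, the process $n(\bar\mu^N_t-\bar\mu^N_\vartheta)$ is a Brownian motion with drift $Ln$ and variance rate $\sigma^2n$. Given $\mathcal F_\vartheta$, the negative of its minimum is stochastically dominated by an exponential variable with mean $\sigma^2/(2L)$. Since $n\ge NF_0/2$ on $\Omega_N$, we obtain
$$\|\bar\tau-s\|_2\le\frac C{N\delta}+T\,\mathbb P(\Omega_N^c)^{1/2}\le\frac C{N\delta}.$$
Finally, $\mathbb E\int_0^T|\tilde a_t-a_t|dt\le Cu$, so (4.6) proves (ii). ∎

## 5. Arbitrary Burst Laws: Proof of Theorem 2.4

Throughout this section, the hypotheses of Theorem 2.4 are in force. Constants may depend on all the data, but not on $N$ or the profile.

### 5.1. A Formula for the Regret

Let $F$ and $\beta$ be arbitrary for now. Given a profile, define
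$$M_t=\mathbb E[R(\bar\tau)\mid\mathcal F_t],\qquad\hat a_t=\frac{M_t-\gamma_t}{2\kappa}\mathbf 1_{\{t<\bar\tau\}}.$$
Both $M$ and $\gamma$ take values in $[0,\gamma_T]$, so $\hat a$ takes values in $A$. It is the rate that a trader with no influence on the burst would choose.

**Lemma 5.1.** *For every profile, there are numbers $\eta_i\ge0$ with $\sum_i\eta_i\le C\sqrt N$ such that*
$$\Big|\operatorname{Reg}_i-\kappa\,\mathbb E\int_{\mathcal T^i}^T(\alpha^i_t-\hat a_t)^2dt\Big|\le C\eta_i.$$

*Proof.* The martingale representation property is preserved by a Girsanov change of measure. Thus every bounded $\mathcal F_T$-measurable $\chi$ equals $\mathbb E[\chi\mid\mathcal F_0]$ plus a sum of stochastic integrals with respect to $B^1,\dots,B^N$. Let $I_i(\chi)$ be the $L^2$ norm of the $i$th integral. By orthogonality, $\sum_iI_i(\chi)^2\le\mathbb E\chi^2$. Hence the numbers
$$\eta_i=I_i(R(\bar\tau))+\int_0^TI_i(\hat a_t^2)dt$$
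satisfy $\sum_i\eta_i\le C\sqrt N$.

Fix a deviation $\alpha'$ of player $i$, and write $\mathcal T=\mathcal T^i$ and $\theta=(\alpha'-\alpha^i)/\sigma$. The density process $\Lambda$ of $\mathbb P'$ with respect to $\mathbb P$ satisfies $\Lambda_T-1=\int_{\mathcal T}^T\Lambda_t\theta_tdB^i_t$. For every $\mathcal F_{\mathcal T}$-measurable $H\in L^4$, the variable $H(\Lambda_T-1)$ is again an integral with respect to $B^i$. By (4.1),
$$|\mathbb E'[H\chi]-\mathbb E[H\chi]|\le C\|H\|_4\,I_i(\chi).\tag{5.1}$$

Write $dM=\sum_jZ^jdB^j$ and $\Gamma_t=\int_0^tZ^i_u\theta_udu$. Since $M$ is bounded, $\int_0^T|Z_t|^2dt$ has all moments. Hence $M-\Gamma$ is a square-integrable $\mathbb P'$-martingale. As $M_T=R(\bar\tau)$, we get
$$\mathbb E'\int_0^{\bar\tau}\alpha'_t(M_t-R(\bar\tau))dt=\mathbb E'\int_0^{\bar\tau}\alpha'_t(\Gamma_t-\Gamma_T)dt,$$
$$\mathbb E'[R(\bar\tau)V'_{\bar\tau}]=\sigma\,\mathbb E'\int_{\mathcal T\wedge\bar\tau}^{\bar\tau}Z^i_tdt+\mathbb E'[\Gamma_TV'_{\bar\tau}].$$
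Both expressions are $O(\eta_i)$, by (4.1) and the Cauchy–Schwarz inequality under $\mathbb P$. Substitute them into (3.1) and complete the square:
$$J^i(\alpha',\boldsymbol\alpha^{-i})=\kappa\,\mathbb E'\int_{\mathcal T}^T(\alpha'_t-\hat a_t)^2dt-\kappa\,\mathbb E'\int_{\mathcal T}^T\hat a_t^2dt+\mathbb E'\big[\iota^i(\gamma_{\mathcal T}-R(\bar\tau))\mathbf 1_{\{\mathcal T\le\bar\tau\}}\big]+O(\eta_i).$$

The event $\{\mathcal T\le\bar\tau\}$ belongs to $\mathcal F_{\mathcal T}$. By (5.1), we may therefore replace $\mathbb E'$ with $\mathbb E$ in the second and third terms, at a cost $O(\eta_i)$. They then no longer depend on $\alpha'$. The first term is nonnegative and vanishes for $\alpha'_t=\hat a_t\mathbf 1_{\{\mathcal T\le t\}}$. All errors are uniform in $\alpha'$, so comparison with $\alpha'=\alpha^i$ proves the lemma. ∎

**Lemma 5.2.** *For an $\varepsilon$-Nash equilibrium, put $\epsilon=(\varepsilon+N^{-1/2})^{1/2}$ and*
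$$D_t=(m-\zeta)F_t+\int_0^tF_u\hat a_udu.$$
*There is a random variable $Q\ge0$ with $\mathbb EQ\le C\epsilon$ such that*
$$D_t\ge-Q\ \text{ for }t\le\bar\tau,\qquad D_{\bar\tau}\le Q\ \text{ on }\{\bar\tau<T\}.\tag{5.2}$$
*Moreover, $\mathbb P(\bar\tau\le u)\le C_u\,\mathbb EQ$ for each $u<t_*$.*

*Proof.* Averaging Lemma 5.1 over the players gives $\mathbb E\int_0^T|\bar\alpha_t-F^N_t\hat a_t|dt\le C\epsilon$. Define
$$Q=\sup_t|D_t-F^N_t(\bar\mu^N_t-\zeta)|+(m+LT)\mathbf 1_{\{F^N_0=0\}}.$$
By (4.2) and Lemma 4.1, $\mathbb EQ\le C\epsilon$.

If $F^N_0=0$, then (5.2) follows from $|D|\le m+LT$. Otherwise, $\bar\mu^N>\zeta$ before $\bar\tau$. On $\{\bar\tau<T\}$, either $\bar\mu^N_{\bar\tau}$ or its left limit is at most $\zeta$. Since $D$ is continuous and $D_0>0$, (5.2) follows.

Finally, $M\ge0$ gives
$$D_t\ge F_t\Big(m-\zeta-\frac1{2\kappa}\int_0^t\gamma_vdv\Big).$$
For $u<t_*$, the right side is bounded below by a positive constant on $[0,u]$. Markov's inequality and (5.2) give the last claim. ∎

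This already proves the converse assertion of Theorem 2.4.

### 5.2. Construction of the Data

Let $\underline s=\min\operatorname{supp}\pi>t_*$. Choose $u_1<t_*$ with $\gamma_{u_1}>0$. Then choose $g>0$ so small that
$$gT\le\gamma_{u_1},\qquad\int_0^{\underline s}(\gamma_t-gT)dt>2\kappa(m-\zeta).$$
Define
$$\beta_t=1-\frac{g\,(T-(t\vee u_1))}{\gamma_{t\vee u_1}},\qquad y_t=g\,(T-\bar s(t)).$$
The function $\beta$ is continuous, nondecreasing and $[0,1]$-valued, and $R(t)=g(T-t)$ for $t\ge u_1$. The function $y$ is nonincreasing, right-continuous and constant on $[0,\underline s)$. It satisfies
$$0\le y_t\le R(t)\le\gamma_t\ \text{ on }[u_1,T],\qquad y_T=R(T)=0.\tag{5.3}$$

Let $u_2$ be the first time $t$ at which $\int_0^t(\gamma_v-y_0)dv=2\kappa(m-\zeta)$. Then $t_*\le u_2<\underline s$. Define the entry law by
$$F_t=\exp\Big(-\int_{t\vee u_2}^T\frac{\gamma_v-y_v}{2\kappa(m-\zeta)}dv\Big).$$
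This is admissible by (5.3). Put
$$D^*_t=(m-\zeta)F_t+\int_0^tF_v\frac{y_v-\gamma_v}{2\kappa}dv.$$
The choice of $u_2$ and differentiation on $[u_2,T]$ give
$$D^*\ge0\ \text{ on }[0,u_2],\qquad D^*=0\ \text{ on }[u_2,T].\tag{5.4}$$
Thus, if traders hold the forecast $y$, entry exactly offsets selling after $u_2$. The average inventory then slides along the threshold.

### 5.3. Proof of Theorem 2.4

Part (i) is proved in the Appendix. We turn to (ii) and (iii).

*Step 1: All Equilibria Share the Same Forecast.* Put $\Delta=D-D^*$. Then $\Delta_0=0$ and $\Delta'_t=F_t(M_t-y_t)/(2\kappa)$ before $\bar\tau$. Since $M$ is a bounded martingale with $M_{\bar\tau}=R(\bar\tau)$, the product rule gives
$$\mathbb E\int_0^{\bar\tau}\frac{F_t}{2\kappa}(M_t-y_t)^2dt=\mathbb E\big[\Delta_{\bar\tau}(R(\bar\tau)-y_{\bar\tau})\big]+\mathbb E\int_{(0,\bar\tau]}\Delta_tdy_t.\tag{5.5}$$

The measure $dy$ is nonpositive and carried by $[\underline s,T]$. On that interval, up to time $\bar\tau$, we have $\Delta=D\ge-Q$. The last term of (5.5) is therefore at most $gT\,\mathbb EQ$.

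For the first term on the right, distinguish three events.

- On $\{\bar\tau=T\}$, the product vanishes by (5.3).
- On $\{u_1\le\bar\tau<T\}$, (5.2)–(5.4) give $\Delta_{\bar\tau}\le Q$ and $0\le R(\bar\tau)-y_{\bar\tau}\le gT$.
- On $\{\bar\tau<u_1\}$, the product is bounded, and this event has probability at most $C\,\mathbb EQ$.

Since $F\ge F_0>0$, we conclude that
$$\mathbb E\int_0^{\bar\tau}(M_t-y_t)^2dt\le C\,\mathbb EQ.$$
Moreover, $R(\bar\tau)=g(T-\bar\tau)$ outside $\{\bar\tau<u_1\}$. By Jensen's inequality,
$$\mathbb E\big|M_t-g(T-\mathbb E[\bar\tau\mid\mathcal F_t])\big|^2\le C\,\mathbb EQ.$$
These two bounds and Lemma 5.2 prove (2.3).

*Step 2: The Forecast Determines the Law.* Let $\pi'$ be a subsequential weak limit of the laws of $\bar\tau^N$. It is carried by $[t_*,T]$. By (2.3),
$$\int_0^T\big|\mathbb E[(\bar\tau-\bar s(t))\mathbf 1_{\{\bar\tau>t\}}]\big|dt\longrightarrow0.$$
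Pass to the limit at those $t$ that are not atoms of $\pi'$. Fatou's lemma gives
$$\int_{(t,T]}(v-\bar s(t))\,\pi'(dv)=0\qquad\text{for almost every }t.\tag{5.6}$$

It is classical that the mean residual life determines a law [9], and we include the short argument. Put $U(t)=\int(v-t)^+\pi'(dv)$, and define $U_\pi$ in the same way from $\pi$. Equation (5.6) reads
$$U(t)+(\bar s(t)-t)U'(t)=0\qquad\text{a.e.},$$
and $U_\pi$ solves the same equation. For $t<\max\operatorname{supp}\pi$, both $U_\pi(t)$ and $\bar s(t)-t$ are positive. Hence $U/U_\pi$ is constant there. Both functions have slope $-1$ near $0$, so the constant is $1$. By continuity, $U$ vanishes at $\max\operatorname{supp}\pi$, and hence afterwards. Thus $U=U_\pi$ and $\pi'=\pi$, which proves (ii).

*Step 3: No MFG Equilibrium.* Suppose an MFG equilibrium has burst time $s$. By (3.3), its rate is $\hat a$ with $\bar\tau=s$ and $M\equiv R(s)$. Then $D=F(\bar\mu-\zeta)$, so the conclusions of Lemma 5.2 hold with $Q=0$. Steps 1 and 2 show that $\pi$ is the Dirac mass at $s$. This proves (iii). ∎

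## 6. Concluding Remarks

Among continuous nondecreasing thresholds below the mean initial inventory, the hypothesis of Tangpi and Wang's existence theorem cannot be weakened. Adding a small slope restores existence, but the resulting equilibrium may describe only very large markets. In our example it requires many more than $1/\delta$ traders. In the basic model, it requires many more than $1/\delta^2$ if they follow the mean field strategies.

The finite-player results exclude exogenous bursts. The matching upper bounds and the theorem on arbitrary laws also use Assumption (B), which makes the optimal rate independent of a trader's own inventory. We have not proved these two results for positive inventory penalties or nonzero price impact. Theorems 2.2 and 2.4(ii) apply to exact Nash equilibria whenever these exist, but we have constructed only approximate ones.

## Appendix A

### A.1. Proof of Lemma 4.1

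The law of $(\mathcal T^i,\iota^i,B^i)_{i\le N}$ does not depend on the profile. Given the entry times, $\xi$ is a martingale in its own filtration. Its terminal value is an average of independent, identically distributed, centered variables with all moments. The inequalities of Doob and Marcinkiewicz–Zygmund therefore give $\|\sup_t|\xi_t|\|_p\le C_pN^{-1/2}$.

The Dvoretzky–Kiefer–Wolfowitz inequality [12] states that
$$\mathbb P\Big(\sup_t|F^N_t-F_t|>v\Big)\le2e^{-2Nv^2},\qquad v>0.\tag{A.1}$$
This gives the same moment bound for the other part of $e_N$. On $\{e_N\le F_0/2\}$, we have $F^N\ge F_0/2$. Dividing (4.2) by $F^N_t$ proves the second assertion. ∎

### A.2. Proof of Theorem 2.4(i)

We use the following result of Lepeltier and San Martín [11]. Consider a scalar backward SDE, driven by a multidimensional Brownian motion, with square-integrable terminal value. If its generator is progressive, continuous in $(y,z)$ and bounded in modulus by $K(1+|y|+|z|)$, then it has a minimal square-integrable solution. The proof is by monotone Lipschitz approximation, and applies unchanged when the filtration is initially enlarged by independent variables.

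In the weak formulation, $\bar\tau$ is a fixed functional of $(\mathcal T^i,\iota^i,W^i)_{i\le N}$. Under the reference measure of Section 2.1, let $(M,Z)$ be the minimal solution of
$$M_t=R(\bar\tau)+\frac1\sigma\int_t^T\Pi_A\Big(\frac{M_u-\gamma_u}{2\kappa}\Big)\sum_iZ^i_u\mathbf 1_{\{\mathcal T^i\le u<\bar\tau\}}du-\sum_i\int_t^TZ^i_udW^i_u.$$
Define
$$\alpha^i_t=\Pi_A\Big(\frac{M_t-\gamma_t}{2\kappa}\Big)\mathbf 1_{\{\mathcal T^i\le t<\bar\tau\}}.$$
Under $\mathbb P^{\boldsymbol\alpha}$, we have $dM=\sum_iZ^idB^i$. This is a true martingale, because the Cauchy–Schwarz inequality gives $\mathbb E^{\boldsymbol\alpha}(\int_0^T|Z_t|^2dt)^{1/2}<\infty$. Hence $M_t=\mathbb E^{\boldsymbol\alpha}[R(\bar\tau)\mid\mathcal F_t]$. The projection is therefore inactive, and $\alpha^i_t=\hat a_t\mathbf 1_{\{\mathcal T^i\le t\}}$. Lemma 5.1 gives $\operatorname{Reg}_i\le C\eta_i$.

Permuting the players preserves the equation, and therefore preserves its minimal solution $M$. Thus all players have the same regret, which is at most $CN^{-1}\sum_i\eta_i\le CN^{-1/2}$. ∎

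## References

[1] D. Abreu and M. K. Brunnermeier. Bubbles and crashes. *Econometrica* 71 (2003), 173–204.

[2] N. I. Al-Najjar and R. Smorodinsky. Pivotal players and the characterization of influence. *J. Econom. Theory* 92 (2000).

[3] L. Campi and M. Fischer. $N$-player games and mean-field games with absorption. *Ann. Appl. Probab.* 28 (2018). arXiv:1612.03816.

[4] R. Carmona, F. Delarue, G.-E. Espinosa and N. Touzi. Singular forward-backward stochastic differential equations and emissions derivatives. *Ann. Appl. Probab.* 23 (2013). arXiv:1210.5773.

[5] R. Carmona and D. Lacker. A probabilistic weak formulation of mean field games and applications. *Ann. Appl. Probab.* 25 (2015).

[6] F. Delarue and R. Foguen Tchuendom. Selection of equilibria in a linear quadratic mean-field game. *Stochastic Process. Appl.* 130 (2020). arXiv:1808.09137.

[7] D. Fudenberg, D. Levine and W. Pesendorfer. When are nonanonymous players negligible? *J. Econom. Theory* 79 (1998).

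[8] P. J. Graber. A "trembling hand perfect" equilibrium for a certain class of mean field games. arXiv:2506.11868.

[9] W. J. Hall and J. A. Wellner. Mean residual life. In *Statistics and Related Topics*, North-Holland, 1981.

[10] D. Lacker. On the convergence of closed-loop Nash equilibria to the mean field game limit. *Ann. Appl. Probab.* 30 (2020). arXiv:1808.02745.

[11] J.-P. Lepeltier and J. San Martín. Backward stochastic differential equations with continuous coefficient. *Statist. Probab. Lett.* 32 (1997), 425–430.

[12] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18 (1990).

[13] M. Nutz, J. San Martin and X. Tan. Convergence to the mean field game limit: a case study. *Ann. Appl. Probab.* 30 (2020). arXiv:1806.00817.

[14] L. Tangpi and S. Wang. Optimal bubble riding: a mean field game with varying entry times. *Finance Stoch.* 29 (2025), 343–398. Section numbers refer to arXiv:2209.04001.

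[15] L. Tangpi and S. Wang. Optimal bubble riding with price-dependent entry: a mean field game of controls with common noise. arXiv:2307.11340.
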